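\documentclass{article}
\usepackage{times,booktabs,natbib,algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\ind}[1]{\mathbb I(#1)}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\DCBM}{\mathrm{DCBM}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Optimal Clustering of Network Block Models with Many Communities under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
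Locally private community detection in the stochastic block model (SBM) and degree-corrected block model (DCBM) usually starts by flipping edges at random. Known efficient algorithms then need node degree at least of order $\sqrt n$, even when the communities are much smaller than the network. We show that a different mechanism avoids this barrier, with the same privacy guarantee and no interaction. Each node pools its relationships into public random buckets and reports one noisy bit per bucket, and a spectral algorithm clusters the reports with exponentially small error. In the strongly assortative symmetric SBM with $k\to\infty$ communities and $k\le n^{1/4}$, degree of order $\sqrt{(n/k)\log k}$ suffices for consistency in polynomial time. We prove that every non-interactive mechanism needs degree of this order. Above the threshold, we determine the optimal error exponent, including its constant.
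\end{abstract}

\section{Introduction}

Community detection seeks to divide the nodes of a network into groups with similar patterns of connection. Its theory is built largely on the stochastic block model (SBM) of \citet{holland} and the degree-corrected block model (DCBM) of \citet{karrer}. When the edges are confidential and no curator is trusted with them, each node can randomize its own list of neighbors before reporting it. Relationship differential privacy (DP) formalizes this arrangement \citep{imola}. The standard mechanism flips every pair of nodes independently.

\citet{hehir} proved that spectral clustering of the flipped network is consistent. Take $k$ blocks of comparable size and a bounded privacy budget $\eps$. Let $\lambda_B$ be the smallest absolute eigenvalue of the matrix of block probabilities, and let
$$
\mu\asymp n\lambda_B^2\eps^2/k
$$
be the signal available for labeling one node. Their main theorem requires $\mu\gtrsim k^2$ and bounds the error rate in the worst block by $O(k^2/\mu)$. Their DCBM theorem requires at least $\mu\gtrsim k^3$. They conjecture that the resulting restriction on sparsity is unavoidable for locally private synthetic networks, and they ask for theory on mechanisms that tolerate sparser networks.

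Later work has analyzed edge flipping for exact recovery \citep{seif} and for spectral methods \citep{koskela}. \citet{prime} treat mixed memberships and give a minimax lower bound in a model where each entry is randomized separately. \citet{supp} give an interactive method for two clusters and degree above $\sqrt n$. Much sparser networks can be handled with a trusted curator \citep{chen,cohen}. For the flipped network, however, better algorithms are unlikely to get past $\mu\asymp k$. A flipped SBM is again an SBM, and $\mu\asymp k$ is its Kesten--Stigum threshold, below which low-degree polynomials fail \citep{luo,chin}. We know of no efficient non-interactive private method that crosses this threshold.

We cross it by changing the mechanism. Our \emph{bucket-flip} mechanism has each node report $6m$ bits, where $m$ is slightly larger than both $\sqrt n$ and the node degree. We obtain error $e^{-c\mu}$ in polynomial time whenever
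$$
\mu\gtrsim\max\{\log k,\;k\sqrt{m/n}\}.
$$
This holds for any full-rank matrix of block probabilities, and it extends to DCBM under the same condition. We also prove lower bounds for all relationship-DP mechanisms, including those that act on a whole neighbor list at once. Table~\ref{tab} shows the consequences for strongly assortative networks. Over a polynomial range of $k$, the degree needed is governed by the square root of the size of a community.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Degree threshold & At $k=n^{1/4}$\\
\midrule
\citet{hehir} & $\sqrt{nk}$ & $n^{5/8}$\\
Kesten--Stigum threshold after edge flipping & $\sqrt n$ & $n^{1/2}$\\
Bucket flipping, polynomial time & $\sqrt{(n/k)\log k}$ & $n^{3/8}\sqrt{\log n}$\\
Lower bound for every mechanism & $\sqrt{(n/k)\log k}$ & $n^{3/8}\sqrt{\log n}$\\
\bottomrule
\end{tabular}
\caption{Thresholds, up to constants, for the symmetric SBM with $\eps$ fixed, $k\to\infty$, $k\le n^{1/4}$, and a constant fraction of the edges inside blocks.}
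\label{tab}
\end{table}

Several of our ingredients are borrowed. The mechanism combines the count sketch \citep{charikar} with a one-bit unbiased randomizer \citep{duchi}. Its closest relative for networks is the interactive method of \citet{qin}, in which nodes report noisy counts of their neighbors in groups. The algorithm adapts the three-view method of moments \citep{ahk,aghk}, including the use of neighborhood vectors as starting points, and it reads components from contractions with a spectral gap, as in \citet{schramm}. The scale $k\sqrt{m/n}$ is familiar from Gaussian mixtures in dimension $m$ \citep{even}. The final voting step follows \citet{gao17}, and the reduction of lower bounds to a single label follows \citet{zhang}.

Section~\ref{models} fixes notation. Section~\ref{mechanism} defines the mechanism, and Section~\ref{methods} gives the algorithms. Section~\ref{results} states the upper and lower bounds. Section~\ref{discussion} discusses their limitations, and Section~\ref{proofs} contains the proofs.

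\section{Network Models and Notation}
\label{models}

Let $\theta\in[k]^n$, let $\psi\in(0,1]^n$, and let $B\in[0,1]^{k\times k}$ be symmetric. Put $P_{ij}=\psi_i\psi_jB_{\theta_i\theta_j}$. We write $Y\sim\DCBM(\theta,\psi,B)$ if $Y$ is symmetric with zero diagonal and the entries $Y_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The case $\psi=\mathbf 1_n$ is $\SBM(\theta,B)$.

Block $a$ is $C_a=\{i:\theta_i=a\}$. It has size $n_a$ and effective size $\tilde n_a=\sum_{i\in C_a}\psi_i^2$. We call the model \emph{$\beta$-balanced} if
$$
n/(\beta k)\le\tilde n_a\le n_a\le\beta n/k\qquad\text{for all }a\in[k].
$$
Individual $\psi_i$ may be arbitrarily small. The quantity $d=\max_i\sum_jP_{ij}$ bounds the expected degrees, and $\lambda_B$ is the smallest absolute eigenvalue of $B$.

For a matrix $A$, we write $A_{i*}$ for row $i$, $A_G$ for the rows indexed by a set $G$, $\sigma_j(A)$ for the $j$-th largest singular value, and $\|A\|=\sigma_1(A)$. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_a$ is a standard basis vector. Logarithms are natural.

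\section{Privacy Mechanism as a Linear Sketch}
\label{mechanism}

\subsection{Defining Privacy}

\begin{definition}[Relationship DP, \citealp{imola}]
Let $\M(Y)=(\M_1(Y_{1*}),\dots,\M_n(Y_{n*}))$, where the $\M_i$ use independent coins. Then $\M$ satisfies \textbf{$\eps$-relationship DP} if $\Prob(\M(Y)\in E)\le e^\eps\,\Prob(\M(Y')\in E)$ for all events $E$ and all networks $Y,Y'$ that differ in one edge.
\end{definition}

Such a mechanism is non-interactive: no report depends on another. We allow the $\M_i$ to depend on public randomness drawn independently of the network, and we require the inequality for every value of that randomness. The \emph{edge-flip mechanism} reports each $Y_{ij}$, $i<j$, flipped with probability $1/(1+e^\eps)$. It satisfies $\eps$-relationship DP.

\subsection{The Bucket-Flip Mechanism}

Fix integers $m\in[n]$ and $\ell\ge1$ and a number $\eta\in(0,1/20]$. The public \emph{design} has three independent parts:
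\begin{itemize}
\item a bucket map $h:[n]\to[m]$, obtained by reducing a uniformly random permutation of $[n]$ modulo $m$;
\item independent uniform signs $\xi_1,\dots,\xi_n$;
\item a partition of $[n]$ into groups $G_0,\dots,G_{10}$. Each node independently joins $G_t$ with probability $\eta_t$, where $\eta_0=1-10\eta$ and $\eta_t=\eta$ for $t\ge1$.
\end{itemize}
Define $H_t\in\R^{n\times m}$ by $(H_t)_{jb}=\xi_j\ind{j\in G_t,\ h(j)=b}$.

\begin{definition}[Bucket-Flip Mechanism]
Let $R=\ell+1+2/\eps$. For $t\in\{1,2,3,6,7,8\}$ and $b\in[m]$, node $i$ computes $Y_{i*}H_t\mathbf e_b$ and clips it to $[-\ell,\ell]$, obtaining $S^t_{ib}$. Using independent coins, it reports
$$
X^t_{ib}=\pm R\quad\text{with probability}\quad\frac{R\pm S^t_{ib}}{2R}.
$$
\end{definition}

\begin{theorem}
\label{thm:privacy}
For every design, the bucket-flip mechanism satisfies $\eps$-relationship DP.
\end{theorem}

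The proof is in Section~\ref{privacy-proof}. Clipping secures privacy for every network. Under the block model it almost never occurs, so the reports behave like a linear sketch of $P$ with bounded independent noise.

\begin{lemma}
\label{lem:linear}
Suppose $m=n$ or $m\ge dn^{6/\ell}$. With probability at least $1-n^{-2}$, the design has the following property. Given the design, the joint law of the $X^t_{ib}$ with $t\le3$, $i\notin G_1\cup G_2\cup G_3$ and $b\in[m]$ is within total variation distance $n^{-2}$ of that of independent $\{\pm R\}$-valued variables with means $(PH_t)_{ib}$.
\end{lemma}

\begin{proof}
These reports depend on disjoint sets of node pairs, so they are independent given the design. Let $N^t_{ib}$ count the neighbors of $i$ in $G_t\cap h^{-1}(b)$. Clipping changes the sum by at most $(N^t_{ib}-\ell)_+\le\binom{N^t_{ib}}{\ell+1}$. This is zero if $m=n$. Otherwise, any $\ell+1$ distinct nodes all lie in $G_t\cap h^{-1}(b)$ with probability at most $(2\eta/m)^{\ell+1}$. Averaging over the design and the network,
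$$
\E\sum_{i,t,b}\binom{N^t_{ib}}{\ell+1}\le3nm\Big(\frac d{10m}\Big)^{\ell+1}\le nd\Big(\frac dm\Big)^\ell\le n^{-4}.
$$
By Markov's inequality, with probability at least $1-n^{-2}$ the absolute differences between the conditional means of the reports and the numbers $(PH_t)_{ib}$ sum to at most $n^{-2}$. In particular $|(PH_t)_{ib}|\le R$. Two laws on $\{\pm R\}$ whose means differ by $x$ are at total variation distance $|x|/(2R)$. Summing over the reports proves the claim.
\end{proof}

The gain over edge flipping comes from the dimension. Multiplication by $H_t$ nearly preserves the geometry of the rows of $P$, up to a constant scale (Lemma~\ref{lem:design}). The noise per coordinate is of order $1/\eps$, as for edge flipping, but there are $m$ noisy coordinates in place of $n$.

\section{Clustering Methods for Bucketed Reports}
\label{methods}

We embed the nodes in $\R^k$ so that the blocks have nearly orthogonal means. The noise in each direction is of order $\mu^{-1/2}$. When $\mu\ll k$, the noise vector can be much longer than the mean, and the usual analysis of $k$-means does not apply. We therefore find the block directions from third moments.

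\begin{algorithm}[h]
\caption{Bucket-Flip Spectral Clustering}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the reports $X^t$, the design, and $k$. Put $\V=[n]\setminus(G_1\cup\dots\cup G_5)$.
\STATE For $(t,t')=(1,2),(2,3),(3,1)$, let $V_t$ and the diagonal matrix $\Sigma_t$ hold the top $k$ left singular vectors and singular values of $\eta^{-2}(X^t_{G_4})^TX^{t'}_{G_4}$. Put $W_t=V_t\Sigma_t^{-1/2}$.
\STATE For $i\in\V\cup G_5$ and $t\le3$, put $x^t_i=\sqrt{n/(\eta k)}\,(X^t_{i*}W_t)^T\in\R^k$.
\STATE For $i\in\V$, put $T_i=\frac kn\sum_{j\in G_5}\langle x^1_i,x^1_j\rangle\,x^2_j(x^3_j)^T$. Retain $i$ if $\sigma_2(T_i)\le\sigma_1(T_i)/100$.
\STATE Scan the retained nodes in decreasing order of $\sigma_1(T_i)$. Accept the top left singular vector of $T_i$ if its inner product with each vector already accepted is at most $1/2$ in absolute value. Stop after $k$ vectors $\hat u_1,\dots,\hat u_k$.
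\STATE Give each $i\in\V$ the label $\arg\max_a|\langle\hat u_a,x^2_i\rangle|$. This ends the \emph{first pass}.
\STATE Run a \emph{second pass}, with $G_t$ and $X^t$ replaced by $G_{t+5}$ and $X^{t+5}$.
\STATE Permute the labels of the second pass to maximize agreement with the first on $G_0$.
\STATE {\bfseries return} $\hat\theta$, given by the first pass on $\V$ and by the second pass elsewhere.
\end{algorithmic}
\end{algorithm}

If a step is undefined, the pass returns arbitrary labels. Step 8 is a linear assignment problem, so the algorithm runs in polynomial time. The same algorithm serves for SBM and DCBM.

To obtain the best constant in the error exponent for symmetric models, we spend only a small part of the budget on buckets. Algorithm~\ref{alg:vote} uses two independent mechanisms whose budgets sum to $\eps$. Both reports are sent at once, so together they satisfy $\eps$-relationship DP.

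\begin{algorithm}[h]
\caption{Bucket-Flip Spectral Clustering with Voting}
\label{alg:vote}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} bucket-flip reports with budget $\eta\eps$, the design, an edge-flipped network $A$ with budget $(1-\eta)\eps$, and $k$.
\STATE Run the two passes of Algorithm~\ref{alg:main}.
\STATE Within each pass, relabel all its nodes simultaneously. Node $i$ takes the label $a$ that maximizes the average of $A_{ij}$ over the nodes $j\ne i$ labeled $a$ by that pass.
\STATE {\bfseries return} the two passes merged as in Steps 8 and 9 of Algorithm~\ref{alg:main}.
\end{algorithmic}
\end{algorithm}

We measure overall and worst-block misclassification by
$$
L(\theta,\hat\theta)=\min_\pi\frac1n\sum_{i=1}^n\ind{\pi(\hat\theta_i)\ne\theta_i},\qquad
\tilde L(\theta,\hat\theta)=\min_\pi\max_a\frac1{n_a}\sum_{i\in C_a}\ind{\pi(\hat\theta_i)\ne a},
$$
where $\pi$ ranges over permutations of $[k]$. Our $\tilde L$ uses one permutation for all blocks, so it is at least as large as that of \citet{hehir}. An estimator is \emph{consistent} if $\E L\to0$.

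\section{Misclassification Bounds for Private Clustering}
\label{results}

The upper bounds assume that
\begin{equation}
\label{eq:setup}
2\le k\le\frac{\sqrt n}{\log^2n},\qquad
\min\big\{n,\ \max(\sqrt n\log^2n,\ dn^{6/\ell})\big\}\le m\le n.
\end{equation}
An upper bound on $d$ is enough to choose $m$, and the choice $m=n$ needs no knowledge of $d$. Define
$$
\mu=\frac{n\lambda_B^2}{kR^2}.
$$

\subsection{SBM}

\begin{theorem}
\label{thm:sbm}
There are positive constants $c_1,c_2,n_0$, depending only on $\beta$ and $\eta$, such that the following holds. Let $Y\sim\SBM(\theta,B)$ be $\beta$-balanced with $n\ge n_0$, let $\eps>0$, and assume (\ref{eq:setup}). If
\begin{equation}
\label{eq:cond}
\mu\ge c_1\max\big\{\log k,\ k\sqrt{m/n}\big\},
\end{equation}
then with probability at least $1-n^{-1}$ the output of Algorithm~\ref{alg:main} satisfies
$$
L(\theta,\hat\theta)\le\tilde L(\theta,\hat\theta)\le e^{-c_2\mu}.
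$$
\end{theorem}

For fixed $\ell$ and bounded $\eps$, both $R^2$ and the privacy factor $g_\eps(B)$ of \citet{hehir} are of order $\eps^{-2}$. Their Theorem~5.1 then assumes $\mu\gtrsim k^2$ and gives $\tilde L=O(k^2/\mu)$ and $L=O(k/\mu)$. Condition (\ref{eq:cond}) is weaker by a factor of order $k$ at every density, and by up to $k^2/\log k$ for sparse networks. It involves neither assortativity nor the condition number of $B$.

\subsection{DCBM}

\begin{theorem}
\label{thm:dcbm}
The constants of Theorem~\ref{thm:sbm} can be chosen so that the following also holds. Let $Y\sim\DCBM(\theta,\psi,B)$ be $\beta$-balanced with $n\ge n_0$, and assume (\ref{eq:setup}) and (\ref{eq:cond}). Put
$$
\bar\rho=\frac1n\sum_{i=1}^n\min\big\{1,\ ke^{-c_2\psi_i^2\mu}\big\}.
$$
Then the output of Algorithm~\ref{alg:main} satisfies $\E L\le28\bar\rho+n^{-1}$, and with probability at least $1-n^{-1}$,
$$
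L(\theta,\hat\theta)\le56\bar\rho+28\,\frac{\log n}n.
$$
If also $\psi_{\min}^2\mu\ge c_1\log k$, where $\psi_{\min}=\min_i\psi_i$, then $\tilde L(\theta,\hat\theta)\le e^{-c_2\psi_{\min}^2\mu}$ with probability at least $1-n^{-1}$.
\end{theorem}

For comparison, let $\bar\nu=n^{-1}\sum_i\psi_i^{-2}$. Theorem~5.2 of \citet{hehir} assumes $\mu\gtrsim k^3\bar\nu$ and gives $L=O(\sqrt{k\bar\nu/\mu})$. Our condition does not involve $\bar\nu$. Even the crude inequality $\min\{1,ke^{-x}\}\le(1+\log k)/x$ gives $\bar\rho=O(\bar\nu\log k/\mu)$.

\subsection{Optimality among All Mechanisms}

\begin{definition}
In the \textbf{symmetric DCBM}, the labels are independent and uniform on $[k]$ with $k\ge2$, the vector $\psi$ is fixed, and $B=p\mathbf I_k+r\mathbf 1_k\mathbf 1_k^T$ with $p>0$, $r\ge0$ and $p+r\le1$. The \textbf{symmetric SBM} has $\psi=\mathbf 1_n$. We put
$$
\I=\frac{np^2}{4kv_\eps(r)},\qquad v_\eps(q)=q(1-q)+\frac{e^\eps}{(e^\eps-1)^2}.
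$$
\end{definition}

Here $\lambda_B=p$, so $\I\asymp\mu$ for fixed $\ell$ and bounded $\eps$.

\begin{theorem}
\label{thm:lower}
Let $\eps\le\eps_0$. Let $\hat\theta$ be any estimator computed from any $\eps$-relationship-DP mechanism, where both may depend on $p$, $r$ and $\psi$. Put $\mathcal R=5\,\E L(\theta,\hat\theta)+e^{-(n-1)/k}$. There is a constant $C$, depending only on $\eps_0$, such that:
\begin{enumerate}
\item[(a)] in the symmetric SBM, $\mathcal R\ge1-(4\I+\log2)/\log k$;
\item[(b)] in the symmetric SBM, $\mathcal R\ge\frac12\exp\{-(1+C\sqrt p)\I-C\sqrt\I\}$;
\item[(c)] in the symmetric DCBM, $\mathcal R\ge(Cn)^{-1}\sum_i\exp\{-C\psi_i^2np^2\eps^2/k\}$.
\end{enumerate}
\end{theorem}

For fixed $k$ and $\eps$, part (b) shows that consistency requires degree $\omega(\sqrt n)$. This confirms the conjecture of \citet{hehir} for all non-interactive mechanisms, whether or not they produce a synthetic network. Part (c) shows that the factor $\psi_i^2$ in Theorem~\ref{thm:dcbm} is necessary. Without privacy the exponent is linear in $\psi_i$ \citep{gao18}. The constant in part (b) is attained in polynomial time.

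\begin{theorem}
\label{thm:sharp}
Consider a sequence of symmetric SBMs with $p\to0$, $\eps\le\eps_0$ and $\ell$ fixed. Assume (\ref{eq:setup}) with $\bar d=n(r+2p/k)$ in place of $d$, and assume
$$
\I\big/\max\{\log k,\ k\sqrt{m/n}\}\to\infty.
$$
For every $\gamma>0$ there is an $\eta$ such that the output of Algorithm~\ref{alg:vote} satisfies
$$
\E L(\theta,\hat\theta)\le e^{-(1-\gamma)\I}+O(n^{-2}).
$$
\end{theorem}

Under these assumptions, the optimal risk over all mechanisms and estimators is therefore $e^{-(1+o(1))\I}$ whenever $\I\le2\log n$. If $\liminf\I/\log n>1$, all labels are recovered with probability tending to one. The next result identifies ranges in which the term $k\sqrt{m/n}$ can be dropped.

\begin{corollary}
\label{cor}
Fix $\eps$ and $\gamma>0$. Consider symmetric SBMs with either
$$
\text{(i) } r=O(p/k)\text{ and }k\le n^{1/4},\qquad\text{or}\qquad\text{(ii) } r=O(p)\text{ and }k\le n^{1/5-\gamma}.
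$$
Take $\ell$ to be a large constant and $m$ to be the smallest integer allowed by (\ref{eq:setup}) with $\bar d$ in place of $d$. There is a constant $C$ such that Algorithm~\ref{alg:main} is consistent if $\I\to\infty$ and $\I\ge C\log k$. No mechanism admits a consistent estimator unless $\I\to\infty$ and $\I\ge(\frac14-o(1))\log k$. The conclusion of Theorem~\ref{thm:sharp} holds as soon as $p\to0$ and $\I/\log k\to\infty$.
\end{corollary}

When $r=O(p/k)$ we have $\I\asymp k\bar d^2/n$, which gives Table~\ref{tab}. For $n^{1/4}<k\le\sqrt n/\log^2n$ in this regime, condition (\ref{eq:cond}) holds with $\ell=49$ once $\bar d\ge Cn^{3/8}\sqrt{\log n}$. This is still polynomially below $\sqrt n$.

The comparison with edge flipping can be made precise. Suppose $p+r\le1/2$ and $k\le n^{1/2-\gamma}$. The flipped network is a symmetric SBM whose probabilities $q_0<q_1\le1/2$ satisfy
$$
\frac{n(q_1-q_0)^2}{k\,[q_1(1-q_1)+(k-1)q_0(1-q_0)]}\le\frac{4\I}k.
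$$
If $\I\le k/5$, Theorem~1.3 of \citet{chin} applies. It shows that, for some $c>0$, every polynomial of degree at most $n^c$ in the flipped network has correlation $O(\sqrt{k/n})$ with $\ind{\theta_1=\theta_2}-1/k$. Thus, in the setting of Corollary~\ref{cor} with $k\to\infty$ and $C\log k\le\I\le k/5$, edge flipping creates a problem that is hard for low-degree polynomials, while bucket flipping creates one that is solvable in polynomial time.

\section{Discussion}
\label{discussion}

The choice of privacy mechanism affects computation as well as information. By Theorem~\ref{thm:lower}, no mechanism has a better exponent than edge flipping for labeling one node when the other labels are known. The difficulty with many communities lies in finding the first approximate labels. Pooling relationships before adding noise makes that step efficient at much lower degree.

Our upper bounds do not cover every case of \citet{hehir}. We assume balanced blocks and $k\le\sqrt n/\log^2n$, and our bounds do not approach the non-private ones as $\eps\to\infty$. The mechanism needs public randomness and does not itself produce a synthetic network. The input to Algorithm~\ref{alg:vote} does contain one, at almost the full budget, so their guarantees remain available from that release. We have not optimized constants or run experiments.

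Two questions remain open. We do not know whether the term $k\sqrt{m/n}$ is necessary for efficient estimation outside the ranges of Corollary~\ref{cor}. The requirement $m\gtrsim\sqrt n$, in particular, may be improvable. Also, the hardness of the flipped network is proved only for low-degree polynomials. For general polynomial-time algorithms it is a conjecture, on which none of our theorems depends.

\section{Proofs of Main Results}
\label{proofs}

Until Section~\ref{sec:lower}, we assume balance, (\ref{eq:setup}) and (\ref{eq:cond}). The positive constants $C$ and $c$ may change from line to line. They and all $O(\cdot)$ and $o(\cdot)$ terms depend only on $\beta$ and $\eta$. We will choose a small $\delta\in(0,10^{-3}]$, then a large $c_1$, and then a large $n_0$. By symmetry, it suffices to analyze the first pass.

Let $U_{ia}=\psi_i\ind{\theta_i=a}/\sqrt{\tilde n_a}$ and $\Lambda_{ab}=\sqrt{\tilde n_a\tilde n_b}\,B_{ab}$. Then
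$$
P=U\Lambda U^T,\qquad U^TU=\mathbf I_k,\qquad\sigma_k(\Lambda)\ge s:=n\lambda_B/(\beta k).
$$
A random vector $z$ is \emph{$\tau$-sub-Gaussian} if $\E e^{\langle u,z\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u$. By Hoeffding's lemma, a vector of independent $\{\pm R\}$-valued variables is $R$-sub-Gaussian after centering.

\begin{fact}
\label{fact}
Let $Z\in\R^{N\times k_1}$ have independent $\tau$-sub-Gaussian rows, and let $A\in\R^{N\times k_2}$ be fixed. With probability at least $1-n^{-5}$,
$$
\|A^TZ\|\le C\tau\|A\|\sqrt{k_1+k_2+\log n}.
$$
\end{fact}

\begin{proof}
For unit vectors $x,y$, the variable $x^TA^TZy$ is $\tau\|A\|$-sub-Gaussian. The norm is at most twice the maximum of this variable over $\frac14$-nets of sizes at most $9^{k_2}$ and $9^{k_1}$. Take a union bound.
\end{proof}

\begin{lemma}
\label{lem:design}
Let $Q_t=\eta^{-1/2}U^TH_t$. With probability $1-O(n^{-2})$, the design satisfies:
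\begin{enumerate}
\item[(i)] $|G_t\cap C_a|=(1+o(1))\eta_tn_a$ and $\sum_{j\in G_t\cap C_a}\psi_j^2=(1+o(1))\eta_t\tilde n_a$ for all $t$ and $a$;
\item[(ii)] $\|Q_tQ_t^T-\mathbf I_k\|=o(1)$ for $t=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Hoeffding's inequality, since $\sqrt{(n/k)\log n}=o(n/k)$.

For (ii), we have $\Prob(|C_a\cap h^{-1}(b)|\ge j)\le\binom{n_a}j(2/m)^j\le(2en_a/(mj))^j$. So with probability $1-O(n^{-2})$, all these intersections have size at most $C(n/(km)+\log n)$. Fix buckets and groups that satisfy this bound and (i), and fix a unit vector $x\in\R^k$. The coordinates of $Q_t^Tx$ are independent weighted sums of random signs, with variances
$$
\nu_b=\eta^{-1}\sum_{j\in G_t,\,h(j)=b}(Ux)_j^2\le C\Big(\frac1m+\frac{k\log n}n\Big)\le\nu_*:=\frac C{\sqrt n\log n}.
$$
By (i), $\sum_b\nu_b=1+o(1)$. Bernstein's inequality for sub-exponential variables \citep[Theorem~2.8.1]{vershynin} gives
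$$
\Big|\|Q_t^Tx\|^2-\sum_b\nu_b\Big|\le C(\sqrt{\nu_*u}+\nu_*u)
$$
with probability at least $1-2e^{-u}$. Take $u=3k+4\log n$, so that $\nu_*u=o(1)$, and take a union bound over a $\frac14$-net of size at most $9^k$.
\end{proof}

We now fix a design satisfying Lemmas~\ref{lem:linear} and \ref{lem:design}. We also replace the reports used in the first pass by the independent variables of Lemma~\ref{lem:linear}, whose means are the entries of $\sqrt\eta\,U\Lambda Q_t$. These two steps change the probability of any event about the first pass by $O(n^{-2})$.

\subsection{Concentration of the Embeddings}

The next lemma is where the reduction from $n$ to $m$ coordinates is used. Its proof keeps all errors multiplicative, so the largest eigenvalue of $B$ never appears.

\begin{lemma}
\label{lem:white}
With probability $1-O(n^{-2})$, for $t=1,2,3$ we have $\|W_t\|\le2/s$, and all singular values of $\Gamma_t=\Lambda Q_tW_t$ lie in $[1-\delta,1+\delta]$.
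\end{lemma}

\begin{proof}
Let $\kappa$ denote any nonnegative quantity bounded by $Cc_1^{-1/2}+o(1)$, and write $x\approx y$ if $(1-\kappa)y\le x\le(1+\kappa)y$. Condition (\ref{eq:cond}) gives
\begin{equation}
\label{eq:small}
R^2m\le R^2\sqrt{nm}\le\beta^2s^2/c_1.
\end{equation}
By Lemma~\ref{lem:design}(i), $U_{G_4}=\sqrt\eta\,\bar UD$, where $\bar U$ has orthonormal columns and $D$ is diagonal with entries $1+o(1)$. With $A=D\Lambda$, we can write $X^t_{G_4}=\eta\bar UAQ_t+Z_t$. The matrices $Z_t$ are independent and have independent $R$-sub-Gaussian rows. By Fact~\ref{fact}, with probability $1-O(n^{-2})$,
$$
\|\bar U^TZ_t\|\le CR\sqrt m,\qquad\|Z_t\|\le CR\sqrt n,\qquad\|Z_t^T(\mathbf I-\bar U\bar U^T)Z_{t'}\|\le CR^2\sqrt{nm}.
$$
For the last bound we condition on $Z_t$ and use the second.

Put $\tilde Q_t=Q_t+(\eta A)^{-1}\bar U^TZ_t$, so that $\bar U^TX^t_{G_4}=\eta A\tilde Q_t$. By (\ref{eq:small}) and Lemma~\ref{lem:design}(ii), all $k$ singular values of $\tilde Q_t$ are $\approx1$. Let $M=A^TA$. Splitting along the column space of $\bar U$ and its complement gives
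$$
S:=\eta^{-2}(X^t_{G_4})^TX^{t'}_{G_4}=\tilde Q_t^TM\tilde Q_{t'}+E,\qquad\|E\|\le\kappa s^2.
$$
Hence $\sigma_k(S)\ge(1-\kappa)s^2$, which gives $\|W_t\|\le2/s$.

Write $V=V_t$ and $\Sigma=\Sigma_t$, and let $V'$ hold the matching right singular vectors. Let $\Pi$ project onto the row space of $\tilde Q_t$. Since $V=SV'\Sigma^{-1}$, we have $\|(\mathbf I-\Pi)V\|\le\|E\|/\sigma_k(S)\le\kappa$. So the $k\times k$ matrix $F=\tilde Q_tV=\tilde Q_t\Pi V$ has all singular values $\approx1$. For $y\in\R^k$ we have $\|E^TVy\|\le\kappa\|\Sigma y\|$, and therefore
$$
\|\Sigma y\|=\|S^TVy\|\approx\|\tilde Q_{t'}^TMFy\|\approx\|MFy\|\approx\|F^TMFy\|.
$$
That is, $(1-\kappa)^2\Sigma^2\preceq(F^TMF)^2\preceq(1+\kappa)^2\Sigma^2$. The matrix square root preserves the semidefinite order, so $(1-\kappa)\Sigma\preceq F^TMF\preceq(1+\kappa)\Sigma$. Thus all singular values of $AF\Sigma^{-1/2}$ are $\approx1$. Finally,
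$$
AF\Sigma^{-1/2}=D\Gamma_t+\eta^{-1}\bar U^TZ_tW_t,
$$
and the last term has norm at most $CR\sqrt m/s\le\kappa$. So all singular values of $\Gamma_t$ are $\approx1$. Take $c_1$ and $n_0$ large.
\end{proof}

Condition on reports from $G_4$ for which Lemma~\ref{lem:white} holds. For $i\in\V\cup G_5$,
\begin{equation}
\label{eq:embed}
x^t_i=\alpha_i\Gamma_t^T\mathbf e_{\theta_i}+z^t_i,\qquad
\alpha_i=\psi_i\sqrt{\frac n{k\tilde n_{\theta_i}}}\in\Big[\frac{\psi_i}{\sqrt\beta},\sqrt\beta\Big].
\end{equation}
The vectors $z^t_i$ are independent over both $i$ and $t$. They are $\tau$-sub-Gaussian with $\tau^2=4nR^2/(\eta ks^2)=4\beta^2/(\eta\mu)$.

Put $\omega_a=\frac kn\sum_{j\in G_5\cap C_a}\alpha_j^3$. This sum has at most $\beta n/k$ terms, and the corresponding sum of $\alpha_j^2$ is $(1+o(1))\eta n/k$. By (\ref{eq:embed}) and H\"older's inequality, $c\le\omega_a\le C$.

\begin{lemma}
\label{lem:moment}
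Let $D_i$ be the diagonal matrix with entries $\omega_a(\Gamma_1x^1_i)_a$, $a\in[k]$. With probability $1-O(n^{-2})$,
$$
\max_{i\in\V}\|T_i-\Gamma_2^TD_i\Gamma_3\|\le C/\sqrt{\log n}.
$$
\end{lemma}

\begin{proof}
Let $K=n^{1/4}/\log n$. By (\ref{eq:setup}) and (\ref{eq:cond}) with $c_1$ large, $\sqrt k\le K$ and $k\tau^2\le\sqrt{n/m}\le K$. Fix $i\in\V$. Each bound below holds with probability $1-O(n^{-4})$, by Fact~\ref{fact} and a union bound.

First, $\|x^1_i\|\le C\sqrt{K\log n}$ and $\|\Gamma_1x^1_i\|_\infty\le C(1+\tau\sqrt{\log n})\le CK\sqrt{(\log n)/k}$. Condition on such an $x^1_i$. For $j\in G_5$, write
$$
w_j=\langle x^1_i,x^1_j\rangle=\alpha_j(\Gamma_1x^1_i)_{\theta_j}+w'_j,\qquad w'_j=\langle x^1_i,z^1_j\rangle.
$$
The $w'_j$ are independent and $CK\sqrt{(\log n)/k}$-sub-Gaussian. Hence $\max_j|w_j|\le Cn^{1/4}/\sqrt k$.

For $t=2,3$, stack the vectors $x^t_j$, $j\in G_5$, as the rows of $\bar X_t+\tilde Z_t$, where $\bar X_t=\sqrt{n/k}\,U_{G_5}\Gamma_t$ is the mean. Both $\bar X_t$ and $\tilde Z_t$ have norm at most $C\sqrt{nK/k}$. Expanding,
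\begin{multline*}
\frac nk(T_i-\Gamma_2^TD_i\Gamma_3)=\bar X_2^T\diag(w')\bar X_3+\bar X_2^T\diag(w)\tilde Z_3\\
+\tilde Z_2^T\diag(w)(\bar X_3+\tilde Z_3).
\end{multline*}
The first term is $\Gamma_2^TD'\Gamma_3$, where $D'$ is diagonal with entries $\sum_{j\in G_5\cap C_a}\alpha_j^2w'_j$. Its norm is at most $C\sqrt{n/k}\cdot K\log n/\sqrt k=Cn^{3/4}/k$.

Apply Fact~\ref{fact} to the second term given $w$, and to the third given $w$ and $\tilde Z_3$. Since $\tau\sqrt{2k+\log n}\le C\sqrt{K\log n}$, each has norm at most
$$
C\sqrt{K\log n}\cdot\frac{n^{1/4}}{\sqrt k}\cdot\sqrt{\frac{nK}k}=\frac{Cn}{k\sqrt{\log n}}.
$$
A union bound over $i$ finishes the proof.
\end{proof}

Choose orthogonal matrices $O_t$ with $\|\Gamma_t-O_t\|\le\delta$, and put $o_a=O_2^T\mathbf e_a$.

\begin{lemma}
\label{lem:axes}
With probability $1-O(n^{-2})$, Step 5 finds $k$ vectors, and after reordering and changing signs they satisfy $\|\hat u_a-o_a\|\le0.03$ for all $a$.
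\end{lemma}

\begin{proof}
On the event of Lemma~\ref{lem:moment}, for all $i\in\V$,
\begin{equation}
\label{eq:diag}
\|T_i-O_2^TD_iO_3\|\le3\delta\|D_i\|+o(1).
\end{equation}
Let $a(i)$ index the largest entry of $D_i$ in absolute value.

\emph{Every block supplies a candidate.} We have $\sum_{i\in G_0\cap C_a}\alpha_i^2\ge n/(3k)$. Nodes with $\alpha_i^2<1/(6\beta)$ contribute at most $n/(6k)$. So at least $n/(6\beta k)$ nodes of $G_0\cap C_a$ have $\alpha_i^2\ge1/(6\beta)$. Each of them independently satisfies $\|\Gamma_1z^1_i\|_\infty\le\delta$ with probability at least $1-2ke^{-\delta^2/(8\tau^2)}$. This is at least $1/2$, because $\mu\ge c_1\log k$. With probability $1-O(n^{-2})$, every block contains a node with both properties.

For such a node $i\in C_a$, (\ref{eq:embed}) gives $\|\Gamma_1x^1_i-\alpha_i\mathbf e_a\|_\infty\le C\delta$. So entry $a$ of $D_i$ is at least $2c_*-C\delta$, for a constant $c_*>0$ that does not depend on $\delta$. The other entries are at most $C\delta$ in absolute value, and $\|D_i\|\le C$. For small $\delta$, (\ref{eq:diag}) and Weyl's inequality show that $i$ is retained, that $\sigma_1(T_i)\ge c_*$, and that $a(i)=a$.

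\emph{Every large candidate is accurate.} Let $i$ be any retained node with $\sigma:=\sigma_1(T_i)\ge c_*$. By (\ref{eq:diag}), $\|D_i\|\le(\sigma+o(1))/(1-3\delta)$, so the right side of (\ref{eq:diag}) is at most $4\delta\sigma$. By Weyl's inequality, $\sigma_2(D_i)\le(0.01+4\delta)\sigma$. Thus $T_i$ is within $(0.01+8\delta)\sigma\le0.02\sigma$ of a matrix whose columns are multiples of $o_{a(i)}$. Its top singular vectors satisfy $u=T_iu'/\sigma$, so the component of $u$ orthogonal to $o_{a(i)}$ has norm at most $0.02$. Hence $u$ is within $0.03$ of $\pm o_{a(i)}$.

The retained nodes with $\sigma_1(T_i)\ge c_*$ are scanned first, and $a(i)$ takes every value among them. Two of their vectors have absolute inner product above $1/2$ exactly when their values of $a(i)$ agree. So the scan accepts one vector for each $a$.
\end{proof}

\subsection{SBM and DCBM}

Let $\err_1$ and $\err_2$ be the numbers of nodes mislabeled by the two passes, each under its best permutation.

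\begin{lemma}
\label{lem:merge}
If Lemma~\ref{lem:design}(i) holds, the merged labels satisfy $nL(\theta,\hat\theta)\le7(\err_1+\err_2)$.
\end{lemma}

\begin{proof}
Rename the labels of both passes so that their best permutations are the identity, and let $N=\err_1+\err_2$. The identity produces at most $N$ disagreements on $G_0$, and so does the permutation $\pi$ chosen in Step 8. If $\pi(a)\ne a$, each node of $G_0\cap C_a$ is either such a disagreement or an error of one pass. So the blocks moved by $\pi$ contain at most $2N$ nodes of $G_0$. Since $G_0$ holds at least a third of each block, they contain at most $6N$ nodes in all. The other blocks contain at most $N$ errors.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sbm} and \ref{thm:dcbm}]
Given the reports from $G_4$, the vectors $\hat u_a$ depend only on the reports from $G_5$ and on $x^1_i$ for $i\in\V$. They are therefore independent of $(z^2_i)_{i\in\V}$. Condition on vectors satisfying Lemma~\ref{lem:axes}. Then $|\langle\hat u_b,\Gamma_2^T\mathbf e_a\rangle|$ is at least $0.9$ for $b=a$ and at most $0.1$ otherwise. By (\ref{eq:embed}), node $i$ is mislabeled only if $|\langle\hat u_b,z^2_i\rangle|\ge0.4\alpha_i$ for some $b$. These events are independent over $i$, with probabilities at most $2ke^{-c_0\psi_i^2\mu}$ for a constant $c_0>0$.

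Let $\rho=\sum_i\min\{1,ke^{-c_0\psi_i^2\mu}\}$. The number $N$ of these events that occur satisfies $\E N\le2\rho$ and $\E e^N\le e^{4\rho}$. Adding the failure probabilities of the earlier lemmas, we obtain, unconditionally,
\begin{equation}
\label{eq:pass}
\begin{gathered}
\Prob(\err_1>4\rho+2\log n)=O(n^{-2}),\qquad\Prob(\err_1>0)\le2\rho+O(n^{-2}),\\
\E\,\err_1\le2\rho+O(n^{-1}).
\end{gathered}
\end{equation}
The same holds for $\err_2$. Put $c_2=c_0/8$, so that $\rho\le n\bar\rho$. Lemma~\ref{lem:merge} now gives the first two claims of Theorem~\ref{thm:dcbm}.

Next suppose $\mu':=\psi_{\min}^2\mu\ge c_1\log k$. If $c_0\mu'\ge4\log n$, then $\rho\le n^{-2}$, and with probability $1-O(n^{-2})$ there are no errors. Otherwise $n^{-1/2}\le e^{-c_2\mu'}$, and with probability $1-O(n^{-2})$,
$$
\tilde L\le\beta kL\le Ck^2e^{-c_0\mu'}+\frac{Ck\log n}n\le\frac12e^{-c_2\mu'}+\frac12n^{-1/2}\le e^{-c_2\mu'}
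$$
for large $c_1$ and $n_0$. This is the last claim of Theorem~\ref{thm:dcbm}. Theorem~\ref{thm:sbm} is the case $\psi=\mathbf 1_n$.
\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

In this subsection, constants depend only on $\eps_0$. We fix the public randomness. Let $b_i$ be the smallest probability of error in guessing $\theta_i$ from $\M(Y)$ and the other labels $\theta_{-i}$.

\begin{lemma}
\label{lem:single}
$\mathcal R\ge n^{-1}\sum_ib_i$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be a permutation that best aligns $\hat\theta$ with $\theta$ on $[n]\setminus\{i\}$, and guess $\pi_i(\hat\theta_i)$. To count the wrong guesses, rename the estimated labels so that the identity attains $L$. Let $N_{ab}=|\{j:\hat\theta_j=a,\theta_j=b\}|$ and $f_a=\sum_{b\ne a}(N_{ab}+N_{ba})$. Then $\sum_af_a=2nL$.

Suppose $\hat\theta_i=\theta_i=a$ but $\pi_i(a)\ne a$. Exchanging two values of $\pi_i$ so that it fixes $a$ cannot improve it, so $N_{aa}-1\le f_a$. If $n_a\ge2$, this forces $f_a\ge1$ and hence $N_{aa}\le2f_a$. The number of wrong guesses is therefore at most $nL+4nL+|\{i:n_{\theta_i}=1\}|$. The last term has mean $n(1-1/k)^{n-1}\le ne^{-(n-1)/k}$.
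\end{proof}

Fix $i$ and let $x=(Y_{ij})_{j\ne i}$. The reports of the other nodes depend on $x$, and also on edges that carry information about $\theta_{-i}$. The next lemma separates these roles, using the reduction to binary channels of \citet{kairouz}.

\begin{lemma}
\label{lem:channel}
There is a channel $K(\cdot\mid x)$, not depending on $\theta$, with two properties. Changing one coordinate of $x$ changes $K(\cdot\mid x)$ by a factor of at most $e^\eps$. From $\theta_{-i}$ and $z\sim K(\cdot\mid x)$, one can generate an output whose joint law with $\theta$ is that of $\M(Y)$.
\end{lemma}

\begin{proof}
Let $j\ne i$, and fix all entries of row $j$ except $Y_{ji}=x_j$. Let $\mathcal Q_0$ and $\mathcal Q_1$ be the laws of the report of $j$ when $x_j=0$ and $x_j=1$. Let $g_j\ge1\ge g_j'$ be the supremum and infimum of $\mathcal Q_1(E)/\mathcal Q_0(E)$, over non-null events and over all values of the fixed entries. If either equals $1$, the report ignores $x_j$, and we let $z_j$ be constant. Otherwise, let $z_j\in\{+,-\}$ be drawn from $x_j$ with
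$$
\Prob(+\mid0)=\frac{1-g_j'}{g_j-g_j'},\qquad\Prob(+\mid1)=g_j\Prob(+\mid0).
$$
Then $\Prob(-\mid1)=g'_j\Prob(-\mid0)$. Given $z_j=+$, sample from $(\mathcal Q_1-g_j'\mathcal Q_0)/(1-g_j')$. Given $z_j=-$, sample from $(g_j\mathcal Q_0-\mathcal Q_1)/(g_j-1)$. Both are probability laws, and substitution shows that the sample has law $\mathcal Q_{x_j}$.

Let $z$ consist of the report of $i$ and the $z_j$, drawn independently given $x$. From $\theta_{-i}$ we can sample the edges that do not touch $i$, and then all other reports as above. This gives the second property.

For the first, note that any rows for $i$ and $j$ that agree on their shared entry extend to a network. Apply relationship DP to product events for the reports of $i$ and $j$. It shows that the likelihood ratio of the report of $i$ for $x_j=1$ against $x_j=0$ lies in $[e^{-\eps}/g_j',\,e^\eps/g_j]$. The likelihood ratio of $z_j$ is $g_j$ or $g_j'$, so that of $z$ lies in $[e^{-\eps},e^\eps]$.
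\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:single} and \ref{lem:channel}, it suffices to bound the error of guessing $\theta_i$ from $\theta_{-i}$ and $z$. We work with scores, in the spirit of \citet{barnes}. Put $\zeta=e^\eps-1$, so that $v_\eps(q)=(q+\zeta^{-1})(1-q+\zeta^{-1})$.

Let $F_q$ be the density of $z$, with respect to $K(\cdot\mid0)$, when the $x_j\sim\mathrm{Bernoulli}(q_j)$ are independent. It is positive and affine in each $q_j$, and its values at $q_j=1$ and $q_j=0$ have a ratio $\varrho\in[e^{-\eps},e^\eps]$. The score $u_j=\partial\log F_q/\partial q_j$ equals $(\varrho-1)/(1+q_j(\varrho-1))$. It therefore lies between $-(1-q_j+\zeta^{-1})^{-1}$ and $(q_j+\zeta^{-1})^{-1}$. Consequently,
\begin{equation}
\label{eq:score}
|u_j|\le\zeta,\qquad v_\eps(q_j)u_j^2\le1+(1-2q_j)u_j,\qquad\E_{F_q}u_j=0.
\end{equation}

\emph{Part (a).} The indicators $\chi_j=\ind{\theta_j=\theta_i}$, $j\ne i$, are independent with mean $1/k$, and the law of $z$ depends on $\theta$ only through them. In terms of mutual information,
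$$
I(\theta_i;z\mid\theta_{-i})\le I(\chi;z)\le\sum_jI(\chi_j;z\mid\chi_{-j}).
$$
Given $\chi_{-j}$, let $F$ and $F'=F(1+pu_j)$ be the densities for $\chi_j=0$ and $\chi_j=1$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the information is at most
$$
k^{-1}\KL(F'\|F)\le k^{-1}p^2\E_Fu_j^2\le p^2/(kv_\eps(r)),
$$
by (\ref{eq:score}). So the sum is at most $4\I$. Fano's inequality gives (a).

\emph{Part (b).} Also reveal an unordered pair $\{a,b\}$ consisting of $\theta_i$ and a uniformly chosen other label. Condition on this pair and on $T=\{j\ne i:\theta_j\in\{a,b\}\}$, and let $N=|T|$. For $j\in T$, put $s_j=1$ if $\theta_j=a$ and $s_j=-1$ otherwise. These signs are independent and uniform.

For $t\in[0,1]$, let $F_{t,s}$ be $F_q$ with $q_j=r+p(1+ts_j)/2$ on $T$ and $q_j=r$ elsewhere. The density at $t=0$ does not depend on $s$, and we call it $F_0$. The task is to test $F_{1,s}$ against $F_{1,-s}$ with $s$ known. Let $\E_*$ average over uniform $s$ and an independent $z\sim F_0$. Put
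$$
f_{t,s}=\log(F_{t,s}/F_0),\qquad\phi(t)=-\E_*f_{t,s}=\E_s\KL(F_0\|F_{t,s}).
$$
For fixed $z$, we have $\E_se^{f_{t,s}}=1$, and changing one sign changes $f_{t,s}$ by at most $p\zeta$. The bounded differences inequalities for the moment generating function and the variance give
\begin{equation}
\label{eq:crude}
\phi(t)\le Np^2\zeta^2/8,\qquad\mathrm{Var}_s(f_{t,s})\le Np^2\zeta^2/4.
\end{equation}
By Jensen's inequality and $\min(y,y')=\frac12(y+y'-|y-y'|)$, the average error of the best test is
\begin{equation}
\label{eq:test}
\tfrac12\E_*\exp\min(f_{1,s},f_{1,-s})\ge\tfrac12\exp\{-\phi(1)-\tfrac12p\zeta\sqrt N\}.
\end{equation}

It remains to sharpen the bound on $\phi(1)$. Let $u_j^\pm$ be the score of $F_{t,s}$ at $s_j=\pm1$, with the other signs fixed. Since $F_q$ is affine in $q_j$, we have $u_j^--u_j^+=tp\,u_j^+u_j^-$. Let $v_*=\min_{q\in[r,r+p]}v_\eps(q)$ and $S=\sum_{j\in T}(1-2q_j)u_j$. By (\ref{eq:score}),
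\begin{equation}
\label{eq:deriv}
\begin{aligned}
\phi'(t)&=-\frac p2\sum_{j\in T}\E_*s_ju_j=\frac{tp^2}4\sum_{j\in T}\E_*u_j^+u_j^-\\
&\le\frac{tp^2}4\sum_{j\in T}\E_*u_j^2\le\frac{tp^2}{4v_*}(N+\E_*S).
\end{aligned}
\end{equation}
The variable $S$ is centered under $F_{t,s}$, but we need its mean under $F_0$. Let $t<1$ and $\nu=(1-t)p/4$, so that $q_j(1-q_j)\ge\nu$ on $T$. Under $F_{t,s}$,
$$
S=\E\Big[\sum_{j\in T}\frac{(1-2q_j)(x_j-q_j)}{q_j(1-q_j)}\ \Big|\ z\Big].
$$
Suppose $\nu\ge p^2$, and put $\lambda=p\sqrt\nu\le\nu$. After multiplication by $\lambda$, the summands are independent, centered, at most $1$ in absolute value, and of variance at most $p^2$. Conditional Jensen and $e^y\le1+y+y^2$ for $|y|\le1$ give $\log\E_{F_{t,s}}e^{\lambda S}\le Np^2$. The variational inequality for the Kullback--Leibler divergence then gives
$$
\lambda\,\E_{F_0}S\le\KL(F_0\|F_{t,s})+Np^2.
$$
Averaging over $s$ and using (\ref{eq:crude}), we get $\E_*S\le CNp/\sqrt\nu$. If $\nu<p^2$, the same bound follows from $S\le N\zeta$. In both cases $\E_*S\le CN\sqrt{p/(1-t)}$.

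Since $v_*\ge\zeta^{-2}$, we have $v_\eps(r)\le v_*+p\le(1+Cp)v_*$. Integrating (\ref{eq:deriv}) from $\phi(0)=0$ yields
$$
\phi(1)\le(1+C\sqrt p)\frac{Np^2}{8v_\eps(r)}.
$$
Insert this in (\ref{eq:test}) and average over $T$ by Jensen's inequality. The bounds $\E N\le2n/k$ and $\zeta^2\le e^{2\eps}/v_\eps(r)$ give (b).

\emph{Part (c).} Generate $x_j$ by drawing $x'_j\sim\mathrm{Bernoulli}(B_{\theta_i\theta_j})$ and keeping a $1$ with probability $w=\psi_i\psi_j\le\psi_i$. For the resulting channel from $x'$ to $z$, the likelihood ratio in coordinate $j$ lies between $1-w+we^{-\eps}\ge(1+w\zeta)^{-1}$ and $1+w\zeta$. This is the usual amplification of privacy by subsampling. So the proof of (b) applies with $\psi_i\zeta$ in place of $\zeta$. The corresponding value of $\I$ is at most $\psi_i^2np^2\zeta^2/(4k)$. Using $\sqrt\I\le1+\I$ and $\zeta\le C\eps$, we obtain $b_i\ge C^{-1}\exp\{-C\psi_i^2np^2\eps^2/k\}$.
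\end{proof}

\subsection{Attaining the Lower Bounds}

In the symmetric SBM with $k\le\sqrt n/\log^2n$, all blocks have size $(1+o(1))n/k$ with probability $1-O(n^{-2})$, by a Chernoff bound. We condition on such labels. The model is then $2$-balanced, and $d\le\bar d$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\eta$. With budget $\eta\eps$, we have $\mu\ge c\I$ for a constant depending on $\eta$, $\ell$ and $\eps_0$. So (\ref{eq:cond}) holds for large $n$, and $\mu/\log k\to\infty$. By (\ref{eq:pass}), with probability $1-O(n^{-2})$ the first pass makes $o(n/k)$ errors before voting. By Lemma~\ref{lem:design}(i), each estimated block then has $(1+o(1))N$ nodes, where $N=(1-5\eta)n/k$, and all but $o(N)$ of them are correct.

Condition on the design and these estimated blocks. They depend on the network only through pairs that touch $G_1\cup G_2\cup G_3$. So the entries $A_{ij}$ with $i<j$ in $\V$ are still independent. With $\eps'=(1-\eta)\eps$, their means are $q_0$ between true blocks and $q_0+\Delta$ within them, where
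$$
q_0=\frac{1+(e^{\eps'}-1)r}{e^{\eps'}+1},\qquad\Delta=\frac{e^{\eps'}-1}{e^{\eps'}+1}\,p,\qquad\frac{\Delta^2}{q_0(1-q_0)}=\frac{p^2}{v_{\eps'}(r)}.
$$
Here $\Delta\to0$, and $q_0(1-q_0)$ is bounded away from zero.

For $i\in\V$, subtract its average over a wrong estimated block from its average over the right one. The difference has mean $(1-o(1))\Delta$ and variance $(2+o(1))q_0(1-q_0)/N$. It is a sum of independent terms of size $O(1/N)$. By Bernstein's inequality and a union bound, the vote mislabels $i$ with probability at most
$$
k\exp\Big\{-(1-o(1))\frac{Np^2}{4v_{\eps'}(r)}\Big\}.
$$
The ratio $v_{\eps'}(r)/v_\eps(r)$ is at most $\sinh^2(\eps/2)/\sinh^2(\eps'/2)$, which tends to $1$ as $\eta\to0$, uniformly in $\eps\le\eps_0$. Also $\log k=o(\I)$. For small $\eta$ and large $n$, the probability is therefore at most $e^{-(1-\gamma/2)\I}$. The second pass is identical, and Lemma~\ref{lem:merge} costs a factor $14=e^{o(\I)}$.
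\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $p=R\sqrt{k\mu/n}$ with $R$ constant. So $\bar d=O(\sqrt{n\mu/k})$ in case (i) and $\bar d=O(\sqrt{nk\mu})$ in case (ii). Then $k\sqrt{\bar dn^{6/\ell}/n}$ is
$$
O\big(\mu^{1/4}(k^3/n)^{1/4}n^{3/\ell}\big)\quad\text{or}\quad O\big(\mu^{1/4}(k^5/n)^{1/4}n^{3/\ell}\big),
$$
respectively. Both are $o(\mu^{1/4})$ if $\ell\ge\max\{49,3/\gamma\}$. For $2\le k\le n^{1/4}$ and large $n$, we also have $kn^{-1/4}\log n\le4\log k$, since $x/\log x$ increases for $x\ge e$. Hence $k\sqrt{m/n}=O(\log k)+o(\mu^{1/4})$. As $\mu\asymp\I$, the positive claims follow from Theorems~\ref{thm:sbm} and \ref{thm:sharp}.

Conversely, consistency gives $\mathcal R\to0$. Theorem~\ref{thm:lower}(b) then forces $\I\to\infty$, and part (a) forces $\I\ge(\frac14-o(1))\log k$.
\end{proof}

\subsection{Privacy Guarantee}
\label{privacy-proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
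Each node belongs to one group and one bucket. Changing the edge $\{i,j\}$ therefore changes at most one clipped sum of $i$ and one of $j$, each by at most $1$. Since $R\pm S^t_{ib}\ge R-\ell$, the probability of either value of an affected report changes by a factor of at most $1+1/(R-\ell)\le e^{\eps/2}$. The reports are independent given the network, so the probability of any output changes by a factor of at most $e^\eps$.
\end{proof}

\end{document}
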